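\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\UOT}{UOT}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}

\title{Unbalanced Sinkhorn Barycenters of Non-Proportional Measures\\
are Singular unless $\gamma/\sigma^2$ is Rational}
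\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Janati, Muzellec, Peyr\'e and Cuturi showed that balanced debiased Sinkhorn barycenters of Gaussians are Gaussian, and that unbalanced entropic transport plans between scaled Gaussians are Gaussian. We show that these two results have no common extension to unbalanced barycenters, and we find an arithmetic obstruction that applies to arbitrary measures. Take the quadratic cost on $\RR^d$, entropic regularization $2\sigma^2$ and Kullback--Leibler marginal penalties of weight $\gamma$. If $\gamma/\sigma^2$ is irrational, the debiased unbalanced barycenter of \emph{any} finitely many finite measures, not all proportional, is supported in the zero set of a non-trivial analytic function. For two measures, the same holds whenever $\gamma/\sigma^2$ is not an integer. At such a ratio, the barycenter of two distinct Gaussian distributions on the line is an infinite sum of Dirac masses. Both arithmetic conditions are sharp: if $\gamma/\sigma^2$ is rational with denominator $q$, we construct $q+1$ non-proportional analytic densities whose barycenter is an explicit positive analytic density. For every $\sigma,\gamma>0$, the barycenter of non-degenerate Gaussians that are not all proportional is never Gaussian, and it is singular for a non-empty open set of Gaussian inputs. The proofs reduce the existence of a smooth barycenter to Fermat's equation for meromorphic functions.
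\end{abstract}

\section{Introduction}
Gaussian measures are the main source of exact solutions in optimal transport (OT). Their Wasserstein barycenters are Gaussian~\cite{AC11}, and Janati, Muzellec, Peyr\'e and Cuturi~\cite{JMPC20} showed that much of this structure survives regularization. Their Theorem~2 states that the debiased Sinkhorn barycenter of Gaussians, taken among all sub-Gaussian probability measures, is Gaussian. Their Theorem~3 states that the optimal plan between scaled Gaussians stays Gaussian when the marginal constraints are replaced by Kullback--Leibler (KL) penalties.

The debiased loss has a standard unbalanced version~\cite{SFVTP19}, each term of which has a closed form on Gaussians by that Theorem~3. One would therefore expect a Gaussian unbalanced barycenter, described by a matrix equation. We show that there is none unless the inputs are proportional. Moreover, outside a discrete set of values of $\gamma/\sigma^2$, which depends only on the number of inputs, no non-proportional inputs of any kind have a barycenter with a density.

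\paragraph{Geometric \emph{vs.} power means.}
On the support of a barycenter, the Gaussian convolution of one Sinkhorn scaling equals a mean of the convolutions of the others. In balanced transport this is a geometric mean, which preserves Gaussian functions. In unbalanced transport it is a power mean with exponent $p=2\sigma^2/(2\sigma^2+\gamma)$. Gaussian convolutions are entire functions, so a barycenter with a density produces an identity
\[
w_1A_1^p+\dots+w_KA_K^p=B^p
\]
between entire functions that are positive on $\RR^d$. Whether non-trivial identities of this kind exist depends on the arithmetic of $p$.

\paragraph{Related work.}
S\'ejourn\'e et al.~\cite{SFVTP19} introduced the unbalanced Sinkhorn divergence and proved its convexity and differentiability on compact spaces. Lacombe~\cite{L22} identified its homogeneity. Our preliminary results adapt these facts to $\RR^d$. Power means already occur in the barycenter algorithm of Chizat et al.~\cite{CPSV18}, and Janati, Cuturi and Gramfort~\cite{JCG22} compute barycenters for a debiased unbalanced loss on a fixed grid. Balanced Sinkhorn barycenters of Gaussians are treated in~\cite{JCG20,JMPC20,MGM22}, and Chizat~\cite{C23} points out how little is known about their regularity for other inputs.

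Without entropy on the coupling, Nguyen et al.~\cite{N24} and Yang and Zhang~\cite{YZ26} study semi-unbalanced and unbalanced barycenters within the Gaussian family. Discreteness of Hellinger--Kantorovich barycenters of Dirac masses is studied in~\cite{BMS23}. These works do not describe the free-support barycenter considered here.

The idea that an analytic optimality condition forces either an identity or a small support is classical in information theory~\cite{S71,R94}. Our work lies in deciding when the identity can hold. For this we use a theorem on Fermat's functional equation that comes from Cartan's value distribution theory~\cite{G75,H85,GH04}, and a classical identity for powers of linear forms~\cite{R92}. We know of no earlier link between these results and optimal transport.

\paragraph{Contributions.}
All results concern the quadratic cost, KL penalties, and $K$ inputs with positive weights that are not all proportional.
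\begin{itemize}
\item Theorem~\ref{thm:thin} shows that the barycenter is singular unless $\gamma/\sigma^2$ is rational with denominator less than $K^2$, and, for $K=2$, unless it is an integer. It needs no genericity, smoothness or moment assumption.
\item Theorem~\ref{thm:examples} constructs smooth barycenters of $q+1$ inputs at every rational ratio with denominator $q$. This determines exactly the ratios at which singularity is unavoidable, both for two inputs and for arbitrarily many.
\item Theorem~\ref{thm:gauss} treats non-degenerate Gaussian inputs. At every ratio their barycenter is not Gaussian, and it is singular on a non-empty open set of inputs.
\end{itemize}

\paragraph{Notations.}
$\Mc$ is the set of non-zero finite non-negative Borel measures on $\RR^d$, with the topology of weak convergence, and $m_\alpha=\alpha(\RR^d)$. A measure is sub-Gaussian if it integrates $e^{s|x|^2}$ for some $s>0$. We call a measure \emph{thin} if its support lies in the zero set of a real-analytic function on $\RR^d$ that does not vanish identically. Such a set is Lebesgue-null, has Hausdorff dimension at most $d-1$, and is locally finite when $d=1$. Denominators are taken in lowest terms. For a meromorphic $f$, $\ord_\zeta f$ is its order of vanishing at $\zeta$, negative at a pole. The letters $c,C$ denote positive constants that may change from line to line.

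\section{Reminders on Unbalanced Entropic Transport}
\paragraph{The barycenter problem.}
Fix $\sigma,\gamma\in(0,\infty)$. Let $\KL(\mu\|\nu)=\int(\rho\log\rho-\rho+1)\dd\nu$ if $\mu=\rho\nu$, and $+\infty$ if $\mu\not\ll\nu$. As in~\cite{CPSV18,JMPC20}, set
\begin{equation}\label{eq:uot}
\UOT(\alpha,\beta)=\inf_{\pi}\int|x-y|^2\dd\pi+2\sigma^2\KL(\pi\|\alpha\otimes\beta)+\gamma\KL(\pi_1\|\alpha)+\gamma\KL(\pi_2\|\beta),
\end{equation}
where $\pi$ is a finite non-negative measure with marginals $\pi_1,\pi_2$. The unbalanced Sinkhorn divergence~\cite{SFVTP19} is
\[
S(\alpha,\beta)=\UOT(\alpha,\beta)-\tfrac12\UOT(\alpha,\alpha)-\tfrac12\UOT(\beta,\beta)+\sigma^2(m_\alpha-m_\beta)^2 .
\]
Let $K\ge2$, let $\alpha_1,\dots,\alpha_K\in\Mc$, and let $w_k>0$ with $\sum_kw_k=1$. The \emph{barycenter} is the minimizer of $\sum_kw_kS(\alpha_k,\beta)$ over all finite non-negative measures $\beta$. Proposition~\ref{prop:opt} shows that it exists and is unique.

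\paragraph{Normalization.}
Dilating space by $1/\sigma$ replaces $(\sigma,\gamma)$ by $(1,\gamma/\sigma^2)$ and divides $S$ by $\sigma^2$. The theorems are stated for general $\sigma$. \emph{In all formulas, lemmas, propositions and proofs we take $\sigma=1$}, and we put
\[
\tau=\frac{\gamma}{\gamma+2},\qquad p=1-\tau=\frac{2}{\gamma+2},\qquad \theta=\frac1{1+\tau}=\frac{\gamma+2}{2\gamma+2}.
\]
For non-negative measures $a,b$, possibly of infinite mass, write
\[
\kappa(x,y)=e^{-|x-y|^2/2},\qquad \Kc a(x)=\int\kappa(x,y)\dd a(y),\qquad \langle a,b\rangle=\int\Kc a\dd b .
\]
Let $\Lc\nu(x)=\int e^{x\cdot y}\dd\nu(y)$ and $\tilde a=e^{-|y|^2/2}a$. Then $\Kc a(x)=e^{-|x|^2/2}\Lc\tilde a(x)$. In particular, an everywhere finite $\Kc a$ determines $a$.

\paragraph{Sinkhorn scalings.}
The next lemma is standard on compact spaces~\cite{CPSV18,SFVTP19}, and \eqref{eq:value} also appears in~\cite{JMPC20}. We need it without any assumption on the tails, so we prove it in the appendix.

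\begin{lemma}\label{lem:scalings}
For $\alpha,\beta\in\Mc$ there is exactly one pair $(a,b)$ of non-negative measures, called the scalings of $(\alpha,\beta)$, such that $\Kc a$ and $\Kc b$ are finite everywhere and
\begin{equation}\label{eq:sinkhorn}
\alpha=(\Kc b)^\tau a,\qquad \beta=(\Kc a)^\tau b,\qquad M(\alpha,\beta):=\langle a,b\rangle<\infty .
\end{equation}
\begin{enumerate}[(i)]
\item $\Kc a$ and $\Kc b$ are positive on $\RR^d$ and extend to entire functions on $\CC^d$ bounded by $Ce^{C|z|^2}$.
\item The unique optimal plan in \eqref{eq:uot} is $\kappa\cdot a\otimes b$, and
\begin{equation}\label{eq:value}
0\le \UOT(\alpha,\beta)=\gamma(m_\alpha+m_\beta)+2m_\alpha m_\beta-(2\gamma+2)M(\alpha,\beta).
\end{equation}
\item If $\alpha_n\to\alpha$ and $\beta_n\to\beta$ in $\Mc$, then $\Kc a_n\to\Kc a$ and $\Kc b_n\to\Kc b$ locally uniformly.
\end{enumerate}
\end{lemma}

Note that $M(\alpha,\beta)=\int(\Kc a)^p\dd\beta$. By uniqueness, $a=b$ when $\alpha=\beta$. Also by uniqueness, multiplying $\alpha$ or $\beta$ by $s>0$ multiplies the scalings by constants and multiplies $M$ by $s^\theta$.

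\section{Unbalanced Barycenters of Arbitrary Measures}

\begin{theorem}\label{thm:thin}
Let $\alpha_1,\dots,\alpha_K\in\Mc$ be not all proportional. Assume that one of the following holds:
\begin{enumerate}[(a)]
\item $\gamma/\sigma^2$ is irrational;
\item $\gamma/\sigma^2$ is rational with denominator at least $K^2$;
\item $K=2$ and $\gamma/\sigma^2$ is not an integer.
\end{enumerate}
Then, for all positive weights, the barycenter is thin.
\end{theorem}

\begin{remark}
Proportional inputs must be excluded. By Proposition~\ref{prop:opt} below, the barycenter of $c_1\alpha,\dots,c_K\alpha$ is $(\sum_kw_kc_k^\theta)^{1/\theta}\alpha$.
\end{remark}

The theorem follows from an optimality condition (Proposition~\ref{prop:opt}) and a result on a functional equation (Proposition~\ref{prop:fermat}). Both are proved in the appendix.

\paragraph{The optimality condition.}
For $\beta\in\Mc$, let $(a_k,b_k)$ be the scalings of $(\alpha_k,\beta)$ and let $(b,b)$ be those of $(\beta,\beta)$. Define the real-analytic function
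\[
G_\beta=(\Kc b)^p-\sum_{k=1}^Kw_k(\Kc a_k)^p .
\]

\begin{proposition}\label{prop:opt}
The barycenter exists, is unique and is non-zero. It is the only $\beta\in\Mc$ such that
\begin{equation}\label{eq:kkt}
G_\beta\ge0\ \text{ on }\RR^d,\qquad G_\beta=0\ \text{ on }\supp\beta .
\end{equation}
With $C$ depending only on $d$, $\gamma$ and the weights, it satisfies
\begin{gather}
\beta(Q)\le C\sum_k\int e^{-p\dist(x,Q)^2/2}\dd\alpha_k(x)\quad\text{for every unit cube }Q,\label{eq:cube}\\
M(\beta,\beta)=\sum_kw_kM(\alpha_k,\beta)\ge\Big(\sum_kw_kM(\alpha_k,\delta_0)\Big)^2.\label{eq:lower}
\end{gather}
If the inputs are sub-Gaussian, so is $\beta$.
\end{proposition}

For sub-Gaussian inputs, restricting the competitors to be sub-Gaussian, as in~\cite{JMPC20}, therefore gives the same barycenter.

\paragraph{Monodromy and Fermat's equation.}
If $G_\beta$ vanishes identically, the identity can be continued around the complex zeros of its terms. Each term is then multiplied by a phase, and positivity on the real axis forces all the phases to agree. This is part (i) of the next proposition, and it turns the identity into Fermat's equation.

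\begin{proposition}\label{prop:fermat}
Let $0<p<1$. Let $\psi_1,\dots,\psi_K$ be quotients of entire functions of finite order on $\CC$. Assume that they are finite and positive on $\RR$, not all constant, and that $\sum_k\psi_k^p=1$ on $\RR$. Then:
\begin{enumerate}[(i)]
\item $p\ord_\zeta\psi_k\in\ZZ$ for every $k$ and every $\zeta\in\CC$;
\item some $\psi_k$ has a zero or a pole;
\item $p$ is rational, and its numerator $m$ satisfies $m\le K^2-1$;
\item if $K=2$, then $m\le2$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Let $\beta$ be the barycenter. By \eqref{eq:kkt} it suffices to show $G_\beta\not\equiv0$. Suppose $G_\beta\equiv0$. If every ratio $\Kc a_k/\Kc b$ were a constant $c_k$, then \eqref{eq:sinkhorn} would give
\[
a_k=c_kb,\qquad b_k=c_k^{-\tau}b,\qquad \alpha_k=c_k^{1-\tau^2}\beta,
\]
and the inputs would be proportional. So one of the ratios is non-constant on some line $\RR\xi$, with $\xi\in\RR^d$. Proposition~\ref{prop:fermat} applies to
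\begin{equation}\label{eq:psi}
\psi_k(z)=w_k^{1/p}\,\frac{\Kc a_k(z\xi)}{\Kc b(z\xi)} .
\end{equation}
Hence $p=m/n$ with $m<K^2$, and $m\le2$ if $K=2$. Since $\gamma=2n/m-2$, this contradicts each of (a), (b) and (c).
\end{proof}

On the line, the zeros of $G_\beta$ can also be counted.

\begin{corollary}\label{cor:line}
Let $d=1$. Under the assumptions of Theorem~\ref{thm:thin}, the barycenter is purely atomic and has $O(R^2)$ atoms in $[-R,R]$ as $R\to\infty$. If the inputs are sub-Gaussian, its $n$ heaviest atoms carry all of its mass except at most $Ce^{-cn}$. If the inputs have compact support, it has finitely many atoms. The constants depend on the inputs, the weights, $\sigma$ and $\gamma$.
\end{corollary}

\paragraph{Smooth barycenters at rational ratios.}
We now show that the arithmetic conditions are needed.

\begin{theorem}\label{thm:examples}
Let $\gamma/\sigma^2$ be rational with denominator $q$, and let $K=q+1$. In every dimension and for all positive weights, there are pairwise non-proportional sub-Gaussian measures $\alpha_1,\dots,\alpha_K$ such that they and their barycenter all have positive real-analytic densities.
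\end{theorem}

\begin{proof}
We start from a polynomial solution of Fermat's equation with positive coefficients. Put $\omega=\pi/(4q+4)$ and $\vartheta_k=\pi(2k-q-2)/(2q+2)$ for $1\le k\le q+1$. Define
\[
P_0(t)=1+2t\cos\omega+t^2,\qquad P_k(t)=\cos(\vartheta_k-\omega)+2t\cos\vartheta_k+t^2\cos(\vartheta_k+\omega).
\]
All coefficients are positive, because $|\vartheta_k|+\omega<\pi/2$. For real $t$ and $Z=e^{-i\omega/2}+te^{i\omega/2}$, we have $P_0=|Z|^2$ and $P_k=\operatorname{Re}(e^{i\vartheta_k}Z^2)$. The angles $\vartheta_k$ are spaced by $\pi/(q+1)$, so $\sum_ke^{2ij\vartheta_k}=0$ for $0<|j|\le q$. The binomial formula therefore gives the classical identity of the regular polygon (see~\cite{R92}):
\begin{equation}\label{eq:polygon}
\sum_{k=1}^{q+1}P_k^{2q}=c_qP_0^{2q},\qquad c_q=\frac{q+1}{4^q}\binom{2q}{q}.
\end{equation}

Let $n=q(\gamma+2)$. This is an integer, and $np=2q$. For each $j$, the function $e^{-|x|^2/4+jx_1}$ is a positive multiple of $\Kc\,\Nc(2je_1,\Id)$. Expanding the polynomials thus gives finite positive mixtures of Gaussians $b,a_1,\dots,a_K$ with
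\[
\Kc b(x)=e^{-|x|^2/4}P_0(e^{x_1})^n,\qquad \Kc a_k(x)=(c_qw_k)^{-1/p}e^{-|x|^2/4}P_k(e^{x_1})^n .
\]
Now define
\[
\beta=(\Kc b)^\tau b,\qquad b_k=(\Kc b/\Kc a_k)^\tau b,\qquad \alpha_k=(\Kc b_k)^\tau a_k .
\]
The ratio $P_0/P_k$ is bounded on $(0,\infty)$, so $b_k$ is a finite measure. Hence $\Kc b$ and $\Kc b_k$ are bounded, positive and analytic. It follows that $\beta$ and $\alpha_k$ are sub-Gaussian with positive analytic densities.

By construction, $(a_k,b_k)$ and $(b,b)$ solve \eqref{eq:sinkhorn} for $(\alpha_k,\beta)$ and $(\beta,\beta)$. Identity \eqref{eq:polygon} says that $G_\beta\equiv0$, so $\beta$ is the barycenter by Proposition~\ref{prop:opt}.

If $\alpha_j$ and $\alpha_k$ are proportional, so are $a_j$ and $a_k$, and so are $P_j$ and $P_k$. The ratio $\cos(\vartheta+\omega)/\cos\vartheta$ is strictly decreasing on $(-\pi/2,\pi/2)$, so $j=k$.
\end{proof}

Theorems~\ref{thm:thin} and~\ref{thm:examples} together give the following.

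\begin{corollary}\label{cor:sharp}
Fix $d,\sigma,\gamma$. Let $K^\star\le\infty$ be the least number of inputs, not all proportional, whose barycenter can fail to be singular with respect to Lebesgue measure. Then
\[
K^\star=2\iff\gamma/\sigma^2\in\ZZ,\qquad\qquad K^\star<\infty\iff\gamma/\sigma^2\in\mathbb Q .
\]
If $\gamma/\sigma^2$ has denominator $q$, then $\sqrt q<K^\star\le q+1$.
\end{corollary}

\section{Unbalanced Barycenters of Gaussians}

\begin{theorem}\label{thm:gauss}
Let $\alpha_k=m_k\Nc(\mu_k,\Sigma_k)$, with $m_k>0$ and $\Sigma_k\succ0$, be not all proportional. Let $\beta$ be their barycenter.
\begin{enumerate}[(i)]
\item For all $\sigma,\gamma>0$, the measure $\beta$ is sub-Gaussian and its support lies in no half-space. It is not a scaled Gaussian, degenerate or not.
\item Assume (a), (b) or (c) of Theorem~\ref{thm:thin}. If $d=1$, then $\beta=\sum_{j\in\ZZ}c_j\delta_{x_j}$ with $c_j>0$ and $x_j\to\pm\infty$ as $j\to\pm\infty$. If $d\ge2$ and the inputs are centered and isotropic, then $\beta$ is a sum of uniform measures on concentric spheres with radii $0\le r_0<r_1<\cdots$ tending to infinity.
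\item For all $\sigma,\gamma>0$, all $d$, all $K\ge2$ and all positive weights, $\beta$ is thin for a non-empty open set of parameters $(m_k,\mu_k,\Sigma_k)_k$.
\end{enumerate}
\end{theorem}

\begin{remark}
The spheres in (ii) show that the dimension $d-1$ allowed by Theorem~\ref{thm:thin} is attained.
\end{remark}

Part (iii) includes the ratios at which smooth barycenters exist, so it needs an argument specific to Gaussians. We examine a Dirac mass together with a very light Gaussian. Far from the origin, one of the scalings then looks like a truncated Gaussian. The Laplace transform of a truncated Gaussian has simple zeros, which Proposition~\ref{prop:fermat}(i) forbids here. The appendix makes this precise and proves the following.

\begin{proposition}\label{prop:dirac}
Fix $\gamma$, $d$, $K$ and the weights. Let $\mathcal Z\subset\Mc^K$ be the set of inputs whose barycenter satisfies $G_\beta\equiv0$. Then $\mathcal Z$ is closed. For all small $\varepsilon>0$, it does not contain $(\delta_0,\varepsilon\Nc(0,\Id),\dots,\varepsilon\Nc(0,\Id))$.
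\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
(i) The measure $\beta$ is sub-Gaussian by Proposition~\ref{prop:opt}. Suppose $\supp\beta\subset\{y:y\cdot\xi\le h\}$ for a unit vector $\xi$. Then $\Lc\tilde b(t\xi)\le Ce^{th}$ for $t>0$. Since $a_1$ has full support, $\Lc\tilde a_1(t\xi)\ge ce^{t(h+1)}$. For large $t$ this contradicts $G_\beta\ge0$. In particular, $\beta$ is not a degenerate Gaussian.

Suppose that $\beta$ is a non-degenerate scaled Gaussian. Then $G_\beta\equiv0$ by \eqref{eq:kkt}. By~\cite[Theorem~3]{JMPC20}, the optimal plan in \eqref{eq:uot} between two non-degenerate scaled Gaussians is a scaled Gaussian. By Lemma~\ref{lem:scalings}(ii), the densities of $a_k$ and $b$ are exponentials of quadratic polynomials, and hence so are $\Kc a_k$ and $\Kc b$. The functions \eqref{eq:psi}, chosen as in the proof of Theorem~\ref{thm:thin}, then have no zeros or poles. This contradicts Proposition~\ref{prop:fermat}(ii).

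(ii) The proof of Theorem~\ref{thm:thin} gives $G_\beta\not\equiv0$. For $d=1$, the support is locally finite, and by (i) it is unbounded in both directions. For centered isotropic inputs, uniqueness makes $\beta$ and $G_\beta$ invariant under the orthogonal group. The function $t\mapsto G_\beta(te_1)$ is then analytic and not identically zero. So the radii in the support form a locally finite set, which is unbounded by (i).

(iii) The complement of $\mathcal Z$ is open, and all its elements have thin barycenters. By Proposition~\ref{prop:dirac}, it contains $(\Nc(0,s\Id),\varepsilon\Nc(0,\Id),\dots,\varepsilon\Nc(0,\Id))$ for some $s,\varepsilon>0$. Scaled Gaussians depend continuously on their parameters, which gives the claim.
\end{proof}

\begin{remark}
Two questions remain open. We do not know the order of $K^\star$ between $\sqrt q$ and $q+1$. At the ratios not covered by Theorem~\ref{thm:thin}, we do not know whether \emph{every} non-proportional family of Gaussians has a thin barycenter.
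\end{remark}

\section*{Broader Impact}
A grid or a Gaussian ansatz hides the structure described here. Under the assumptions of Theorem~\ref{thm:thin}, no sequence of densities converges to the barycenter in total variation, so numerical methods should be assessed in weak metrics. Theorem~\ref{thm:examples} supplies test cases with an exactly known answer at every rational ratio.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:scalings}}
Put $r=2/\gamma$, so that $\tau=1/(1+r)$ and $\tau r=p$. For measurable $u,v:\RR^d\to(0,\infty)$, let
\[
E(u,v)=\gamma\int u^{-r}\dd\alpha+\gamma\int v^{-r}\dd\beta+2\iint\kappa(x,y)u(x)v(y)\dd\alpha(x)\dd\beta(y).
\]
Note that $E(1,1)\le\gamma(m_\alpha+m_\beta)+2m_\alpha m_\beta$.

\paragraph{Existence.}
For two pairs at which $E$ is finite, completing squares gives
\begin{multline*}
E(u,v)+E(u',v')-2E(\sqrt{uu'},\sqrt{vv'})\\
\ge\gamma\|u^{-r/2}-(u')^{-r/2}\|_{L^2(\alpha)}^2+\gamma\|v^{-r/2}-(v')^{-r/2}\|_{L^2(\beta)}^2 .
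\end{multline*}
Along a minimizing sequence, $u_n^{-r/2}$ and $v_n^{-r/2}$ are therefore Cauchy in $L^2$. A subsequence of $(u_n,v_n)$ converges almost everywhere to functions $u,v$ with values in $(0,\infty]$. By Fatou's lemma, $u$ and $v$ are finite almost everywhere and minimize $E$. The same inequality shows that the minimizer is unique up to null sets.

Put $a=u\alpha$ and $b=v\beta$. Then $0<\Kc b<\infty$ $\alpha$-almost everywhere. Minimizing $\gamma u^{-r}+2u\,\Kc b$ pointwise gives $u=(\Kc b)^{-\tau}$, and likewise $v=(\Kc a)^{-\tau}$. Thus \eqref{eq:sinkhorn} holds. Each of the three integrals in $E$ equals $M=\langle a,b\rangle$, so
\begin{equation}\label{eq:minE}
\min E=(2\gamma+2)M(\alpha,\beta).
\end{equation}

\paragraph{Finiteness and (i).}
Choose an open ball $D$ of radius $R$ about $0$ with $\alpha(D),\beta(D)\ge c_0>0$. Since $\int u^{-r}\dd\alpha=M$, Jensen's inequality gives $a(D)\ge c_0^{1+1/r}M^{-1/r}$, and the same bound holds for $b(D)$. Hence
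\begin{equation}\label{eq:growth}
\Kc a(x),\ \Kc b(x)\ge c\,e^{-(|x|+R)^2/2},\qquad u(x),\ v(x)\le Ce^{\tau(|x|+R)^2/2}.
\end{equation}
The entire extension of the kernel satisfies $|\kappa(z,y)|=\exp(\frac12|\operatorname{Im}z|^2-\frac12|\operatorname{Re}z-y|^2)$. Since $\tau<1$, the integrals $\Kc a$ and $\Kc b$ converge locally uniformly on $\CC^d$ and are bounded by $Ce^{C|z|^2}$. The constants depend only on $\gamma,R,c_0$ and an upper bound for the masses.

\paragraph{Uniqueness.}
Let $(a,b)$ be any solution of \eqref{eq:sinkhorn}. Put $u=(\Kc b)^{-\tau}$, $v=(\Kc a)^{-\tau}$ and $\pi=\kappa\cdot a\otimes b$. The marginals of $\pi$ are $u^{-r}\alpha$ and $v^{-r}\beta$. For positive functions $s,t$, the weighted arithmetic--geometric mean inequality and $\gamma r=2$ give
\[
E(su,tv)=\int\big(\gamma s(x)^{-r}+\gamma t(y)^{-r}+2s(x)t(y)\big)\dd\pi\ge(2\gamma+2)\langle a,b\rangle=E(u,v).
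\]
So $(u,v)$ is the minimizer found above.

\paragraph{Part (ii).}
Let $\pi'$ have finite cost. Let $\rho,\rho_1,\rho_2$ be the densities of $\pi',\pi_1',\pi_2'$ with respect to $\alpha\otimes\beta,\alpha,\beta$. Since $\gamma r=2$, its cost minus $\gamma(m_\alpha+m_\beta)+2m_\alpha m_\beta$ equals
\[
\int\Big[2\Big(\log\frac{\rho}{\kappa uv}-1\Big)+\gamma\Big(\log\frac{\rho_1}{u^{-r}}-1\Big)+\gamma\Big(\log\frac{\rho_2}{v^{-r}}-1\Big)\Big]\dd\pi' .
\]
By $\log t-1\ge-1/t$, this is at least $-E(u,v)$.

For $\pi'=\pi$, the four functions $|x-y|^2$, $2\log\rho$, $\gamma\log\rho_1$ and $\gamma\log\rho_2$ sum to zero. Their negative parts are $\pi$-integrable, because $t\log t\ge-1$ and $\alpha,\beta$ are finite. So all four are integrable, $\pi$ has finite cost, and it attains the bound. The optimal plan is unique by strict convexity of KL.

\paragraph{Part (iii).}
The bounds \eqref{eq:growth} and (i) hold uniformly for large $n$. By Montel's theorem, any subsequence has a further subsequence along which $\Kc a_n\to A$ and $\Kc b_n\to B$ locally uniformly, with $A,B>0$ on $\RR^d$. For fixed $x$, \eqref{eq:growth} shows that $\kappa(x,\cdot)(\Kc b_n)^{-\tau}$ converges uniformly on $\RR^d$ to the bounded continuous function $\kappa(x,\cdot)B^{-\tau}$. Hence $A=\Kc(B^{-\tau}\alpha)$, and likewise $B=\Kc(A^{-\tau}\beta)$. Moreover,
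\[
\langle B^{-\tau}\alpha,A^{-\tau}\beta\rangle=\int B^p\dd\alpha\le\liminf_n M(\alpha_n,\beta_n)<\infty .
\]
By uniqueness, $A=\Kc a$ and $B=\Kc b$. \qed

\subsection*{Proof of Proposition~\ref{prop:opt}}
By \eqref{eq:value}, the barycenter objective is a constant plus $(2\gamma+2)J(\beta)$, where
\[
J(\beta)=\tfrac12M(\beta,\beta)-\sum_kw_kM(\alpha_k,\beta),\qquad J(0)=0 .
\]

\paragraph{A tangent inequality.}
Let $\beta,\beta'\in\Mc$, and let $(b',b')$ be the scalings of $(\beta',\beta')$. Test \eqref{eq:minE} for $(\alpha_k,\beta')$ with $u=(\Kc b_k)^{-\tau}$ and $v=(\Kc a_k)^{-\tau}$. This gives
\[
M(\alpha_k,\beta')\le(1-\theta)M(\alpha_k,\beta)+\theta\int(\Kc a_k)^p\dd\beta'=M(\alpha_k,\beta)+\theta\int(\Kc a_k)^p\dd(\beta'-\beta).
\]
For a suitable Gaussian function $g$, we have $\langle b,b'\rangle=\int(g*b)(g*b')\dd x$. So $\|b-b'\|^2:=\langle b,b\rangle-2\langle b,b'\rangle+\langle b',b'\rangle$ is finite and non-negative. If it vanishes, then $\Kc b=\Kc b'$, so $b=b'$ and $\beta=\beta'$. Young's inequality and $\tau+p/2=1/(2\theta)$ give
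\begin{align*}
\int(\Kc b)^p\dd\beta'=\int(\Kc b)^p(\Kc b')^\tau\dd b'&\le p\langle b,b'\rangle+\tau\langle b',b'\rangle\\
&=\frac p2M(\beta,\beta)+\frac1{2\theta}M(\beta',\beta')-\frac p2\|b-b'\|^2 .
\end{align*}
Combining the two estimates and using $\theta p=2\theta-1$, we obtain
\begin{equation}\label{eq:tangent}
J(\beta')\ge J(\beta)+\theta\int G_\beta\dd(\beta'-\beta)+\frac{\theta p}2\|b-b'\|^2 ,
\end{equation}
where the integral may be $-\infty$. Suppose $\beta$ satisfies \eqref{eq:kkt}. Then $\int G_\beta\dd\beta=0$, which is the equality in \eqref{eq:lower} and gives $J(\beta)=-\frac12M(\beta,\beta)<0$. By \eqref{eq:tangent}, $\beta$ is the unique minimizer of $J$. It remains to construct such a $\beta$.

\paragraph{Minimizers on a ball.}
Let $D_R$ be the closed ball of radius $R$ about $0$. By homogeneity, for $\nu\in\Mc$,
\begin{equation}\label{eq:ray}
\min_{s>0}J(s\nu)=-\frac{\big(\sum_kw_kM(\alpha_k,\nu)\big)^2}{2M(\nu,\nu)} .
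\end{equation}
By Lemma~\ref{lem:scalings}(iii), the right side is continuous on the compact set of probability measures on $D_R$. So $J$ has a minimizer $\beta_R\in\Mc$ among measures on $D_R$. Optimality in $s$ gives $\int G_{\beta_R}\dd\beta_R=0$, and hence $J(\beta_R)=-\frac12M(\beta_R,\beta_R)$. Comparing with $\nu=\delta_0$ in \eqref{eq:ray}, where $M(\delta_0,\delta_0)=1$, shows that $\beta_R$ satisfies \eqref{eq:lower}.

For $x\in D_R$ and $t>0$, apply \eqref{eq:tangent} with $\beta=\beta_R+t\delta_x$ and $\beta'=\beta_R$. This gives $G_{\beta_R+t\delta_x}(x)\ge0$. Let $t\to0$ and use Lemma~\ref{lem:scalings}(iii) to get $G_{\beta_R}\ge0$ on $D_R$. Since $\int G_{\beta_R}\dd\beta_R=0$, the function $G_{\beta_R}$ vanishes on $\supp\beta_R$.

\paragraph{The bound on cubes.}
We prove \eqref{eq:cube} for every $\beta\in\Mc$ with $G_\beta=0$ on $\supp\beta$. On that support,
\[
w_k^{1/p}\Kc a_k\le\Kc b\le\sum_j\Kc a_j .
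\]
Hence $b_k=(\Kc b/\Kc a_k)^\tau b\ge cb$, and so $\alpha_k\ge c(\Kc b)^\tau a_k$. Let $Q$ be a unit cube with $b(Q)>0$. On $Q$ we have $\Kc b\ge e^{-d/2}b(Q)$. Therefore
\[
\beta(Q)=\int_Q(\Kc b)^{-p}\,\Kc b\dd b\le\frac{C}{b(Q)^p}\sum_k\int_Q\Kc a_k\dd b=\frac{C}{b(Q)^p}\sum_k\int\Kc(1_Qb)\dd a_k .
\]
Since $p+\tau=1$,
\[
\Kc(1_Qb)(x)\le\big(b(Q)\,e^{-\dist(x,Q)^2/2}\big)^p\,\Kc b(x)^\tau .
\]
Inserting this and using $(\Kc b)^\tau a_k\le C\alpha_k$ proves \eqref{eq:cube}.

\paragraph{Passing to the limit.}
Summing \eqref{eq:cube} over lattice cubes shows that the $\beta_R$ have bounded masses and are tight. By \eqref{eq:lower} and \eqref{eq:value}, their masses are bounded away from zero. So $\beta_R\to\beta\in\Mc$ along a sequence $R\to\infty$, and $G_{\beta_R}\to G_\beta$ locally uniformly. Every point of $\supp\beta$ is a limit of points of $\supp\beta_R$. Hence $\beta$ satisfies \eqref{eq:kkt}. It then satisfies \eqref{eq:cube}, and \eqref{eq:lower} follows from \eqref{eq:ray} as before.

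Finally, $|y|^2\le3|x|^2+3\dist(x,Q)^2+3d$ for $y\in Q$. Summing \eqref{eq:cube} gives $\int e^{s|y|^2}\dd\beta\le C_s\sum_k\int e^{3s|x|^2}\dd\alpha_k$ for $0<s<p/6$, which proves the last claim. \qed

\subsection*{Proof of Proposition~\ref{prop:fermat}}
We use Hadamard's factorization theorem and the following two published results.
\begin{itemize}
\item \emph{Fermat's functional equation}~\cite{H85,GH04}. If $j\ge2$ non-constant meromorphic functions on $\CC$ satisfy $\varphi_1^m+\dots+\varphi_j^m=1$ for a positive integer $m$, then $m\le j^2-1$.
\item \emph{The lemma on the logarithmic derivative}~\cite{H64}. If $f\not\equiv0$ is meromorphic of finite order, the mean of $\log^+|f'/f|$ over the circle $|z|=R$ is $O(\log R)$.
\end{itemize}

(i) The zeros and poles of the $\psi_k$ form a closed discrete set $\Lambda$ disjoint from $\RR$. Fix $\zeta\in\Lambda$. Take a loop in $\CC\setminus\Lambda$ based at $0$ that winds once around $\zeta$ and around no other point of $\Lambda$. Continuation along this loop multiplies the germ of $\psi_k^p$ by $e^{2\pi ip\ord_\zeta\psi_k}$ and preserves the identity $\sum_k\psi_k^p=1$. Thus
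\[
\sum_ke^{2\pi ip\ord_\zeta\psi_k}\,\psi_k(0)^p=1=\sum_k\psi_k(0)^p .
\]
Each $\psi_k(0)^p$ is positive. Taking real parts shows that every phase equals $1$.

(ii) Otherwise each $\psi_k$ is entire, zero-free and of finite order, so $\psi_k=e^{P_k}$ for a real polynomial $P_k$. On $\RR$ we have $P_k\le0$, so every non-constant $P_k$ tends to $-\infty$ at $+\infty$. The sum of the non-constant terms $\psi_k^p$ is then a positive constant that tends to $0$, a contradiction.

(iii) By (i) and (ii), $p$ is rational. Write $p=m/n$ in lowest terms. By (i), $n$ divides every $\ord_\zeta\psi_k$. So $\psi_k=\varphi_k^n$, where $\varphi_k$ is meromorphic, of finite order and positive on $\RR$, and $\sum_k\varphi_k^m=1$ on $\CC$. The non-constant terms add up to a positive constant, so there are $j$ of them with $2\le j\le K$. After rescaling them, the first cited result gives $m\le j^2-1\le K^2-1$.

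(iv) By (iii) we need only exclude $m=3$. The equation $\varphi_1^3+\varphi_2^3=1$ does have meromorphic solutions, given by elliptic functions~\cite{B66}. We show that no non-constant solution of finite order is positive on $\RR$. Differentiating the equation gives
\[
\Omega:=\frac{\varphi_1'}{\varphi_2^2}=-\frac{\varphi_2'}{\varphi_1^2}=\varphi_1'\varphi_2-\varphi_1\varphi_2' .
\]
The function $\Omega$ is entire. Indeed, where $\varphi_1$ and $\varphi_2$ are finite, one of them is non-zero. At a pole they have the same order $j\ge1$, and $\Omega$ has order $j-1\ge0$.

Put $\ell_k=\varphi_k'/\varphi_k$. Multiplying the three expressions for $\Omega$ gives
\[
\Omega^3=-\ell_1\ell_2(\ell_1-\ell_2).
\]
By the second cited result, the circular means of $\log^+|\Omega|$ are $O(\log R)$. An entire function with this property is a polynomial. On $\RR$ we have $0<\varphi_1<1$, and $\Omega$ is the derivative of the bounded function
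\[
t\mapsto\int_0^{\varphi_1(t)}(1-s^3)^{-2/3}\dd s .
\]
Hence $\Omega=0$. Then $\varphi_1$ and $\varphi_2$ are constant, a contradiction. \qed

\subsection*{Proof of Corollary~\ref{cor:line}}
Let $\Fc$ be the field of quotients of entire functions that are real on $\RR$ and bounded by some $Ce^{C|z|^2}$. It is closed under differentiation. By Jensen's formula, each non-zero element has $O(R^2)$ zeros and poles in $[-R,R]$.

Consider a sum $g=\sum_{j=1}^Nf_j\chi_j^p\not\equiv0$, where $f_j,\chi_j\in\Fc\setminus\{0\}$ and each $\chi_j$ is finite and positive on $\RR$. We show by induction on $N$ that $g$ has $O(R^2)$ distinct zeros in $[-R,R]$. This is clear for $N=1$. In general, put $g_1=g/(f_1\chi_1^p)$, which is meromorphic near $\RR$. Its derivative is a sum of the same form with at most $N-1$ terms. If $g_1'\equiv0$, then $g_1$ is a non-zero constant and we are done. Otherwise, the zeros and poles of the $f_j$ cut $[-R,R]$ into $O(R^2)$ intervals. On each interval, Rolle's theorem shows that $g_1$ has at most one more zero than $g_1'$. This completes the induction.

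The proof of Theorem~\ref{thm:thin} gives $G_\beta\not\equiv0$, so this bound applies to $G_\beta$ and counts the atoms. For sub-Gaussian inputs, $\beta(\{|x|>R\})\le Ce^{-cR^2}$ by Proposition~\ref{prop:opt}. Taking $R$ to be a small multiple of $\sqrt n$ gives the second claim.

Suppose the inputs are supported in $[-R_0,R_0]$. On $\supp\beta$ we have $\Lc\tilde b(x)\le\sum_k\Lc\tilde a_k(x)\le Ce^{R_0|x|}$. If $\beta$ has an atom at some $y>R_0$, then $\Lc\tilde b(x)\ge ce^{xy}$, so the support is bounded above. If it has no such atom, the support is bounded above by $R_0$. By symmetry the support is bounded, and hence finite. \qed

\subsection*{Proof of Proposition~\ref{prop:dirac}}
\paragraph{Closedness.}
Let a sequence of inputs in $\mathcal Z$ converge in $\Mc^K$, and let $\beta_n$ be the barycenters. By \eqref{eq:cube}, the $\beta_n$ have bounded masses and are tight. The map $\alpha\mapsto M(\alpha,\delta_0)=\Kc a(0)^p$ is positive, and it is continuous by Lemma~\ref{lem:scalings}(iii). So \eqref{eq:lower} and \eqref{eq:value} bound the masses away from zero. A subsequence converges to some $\beta\in\Mc$, and Lemma~\ref{lem:scalings}(iii) gives $G_\beta\equiv0$ for the limiting inputs. By Proposition~\ref{prop:opt}, $\beta$ is their barycenter.

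\paragraph{Setting for the second claim.}
After merging equal inputs, we may take $K=2$, $\alpha_1=\delta_0$ and $\alpha_2=\varepsilon\Nc(0,\Id)$. Suppose that $G_\beta\equiv0$ along a sequence $\varepsilon\to0$. All limits below are taken along this sequence. By uniqueness, $\beta$ and all the scalings are invariant under the orthogonal group.

Put $F=\Lc\tilde a_2/\Lc\tilde a_2(0)$. By Jensen's inequality, $F\ge1$ on $\RR^d$. The measure $a_1$ is a multiple of $\delta_0$, so $\Lc\tilde a_1$ is constant. The identity $G_\beta\equiv0$ becomes
\begin{equation}\label{eq:diracid}
\Lc\tilde b=c_\varepsilon(1+\eta F^p)^{1/p},\qquad \eta=\frac{w_2\,\Kc a_2(0)^p}{w_1\,\Kc a_1(0)^p},
\end{equation}
with $c_\varepsilon>0$. The non-constant entire function $f(z)=F(ze_1)$ is a multiple of $\psi_2/\psi_1$ in \eqref{eq:psi}, with $\xi=e_1$. By Proposition~\ref{prop:fermat}(i), $p\ord_\zeta f\in\ZZ$ for all $\zeta$. Thus $f^p$ extends to an entire function. Since $0<p<1$, it also follows that
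\begin{equation}\label{eq:nosimple}
f\text{ has no simple zero.}
\end{equation}
We will contradict \eqref{eq:nosimple}.

First we show that $\eta\to0$. Since $F\ge1$, we have $w_2(\Kc a_2)^p\ge\eta w_1(\Kc a_1)^p$. Integrating against $\beta$ gives $w_2M(\alpha_2,\beta)\ge\eta w_1M(\alpha_1,\beta)$. The mass of $\beta$ is bounded by \eqref{eq:cube}, so homogeneity and \eqref{eq:value} give $M(\alpha_2,\beta)=O(\varepsilon^\theta)$. By \eqref{eq:lower}, $w_1M(\alpha_1,\beta)+w_2M(\alpha_2,\beta)\ge w_1^2$. Hence $\eta\to0$, and we may assume $\eta<1$.

\paragraph{An atom at the origin.}
On the imaginary axis, $|f|\le1$, and $f\to0$ at infinity by the Riemann--Lebesgue lemma. Since $\eta<1$, the principal branch of $(1+\eta f^p)^{1/p}$ is holomorphic near that axis, and \eqref{eq:diracid} continues along it. By invariance, the Fourier transform of $\tilde b$ tends to $c_\varepsilon$ at infinity. Averaging it against Gaussians of growing variance gives $\tilde b(\{0\})=c_\varepsilon$. Hence
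\[
\tilde b=c_\varepsilon(\delta_0+\nu),\qquad\nu\ge0,\qquad\Lc\nu=(1+\eta F^p)^{1/p}-1 .
\]
Recall that $b_2=(\Kc b/\Kc a_2)^\tau b$. So $\tilde b_2$ is a multiple of $\delta_0+h\nu$, where
\[
h=\Big(\frac{F^{-p}+\eta}{1+\eta}\Big)^{\tau/p},\qquad F^{-\tau}\le h\le1 .
\]
Write $\Lc(h\nu)(y)=\ell(|y|)$. The function $\ell$ is log-convex and non-decreasing on $[0,\infty)$. From $a_2=(\Kc b_2)^{-\tau}\alpha_2$ we get
\begin{equation}\label{eq:a2}
\dd\tilde a_2(y)\ \propto\ e^{-\lambda|y|^2/2}\big(1+\ell(|y|)\big)^{-\tau}\dd y,\qquad\lambda=1+p .
\end{equation}

\paragraph{The limit of $\nu$.}
The last factor in \eqref{eq:a2} is non-increasing in $|y|$, while the spherical mean of $y\mapsto e^{x\cdot y}$ is non-decreasing in $|y|$. Chebyshev's correlation inequality under $\Nc(0,\lambda^{-1}\Id)$ therefore gives $F(x)\le e^{|x|^2/(2\lambda)}$. Hence $\Lc\nu\to0$ and $\ell\to0$ pointwise. Dominated convergence in \eqref{eq:a2} then gives $F(x)\to e^{|x|^2/(2\lambda)}$, so that
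\[
\eta^{-1}\Lc\nu(x)\to p^{-1}e^{p|x|^2/(2\lambda)} .
\]
By the continuity theorem for Laplace transforms, $\nu/\eta$ converges weakly to a non-degenerate scaled Gaussian. Also $h(y)\ge e^{-\tau|y|^2/(2\lambda)}$. So for every $T>0$ there is $c_T>0$ such that, for all small $\varepsilon$, the measure $h\nu$ gives mass at least $c_T\eta$ to $\{y_1>T\}$. In particular,
\begin{equation}\label{eq:ell}
\ell(s)\ge c_T\,\eta\,e^{Ts}\qquad\text{for all }s\ge0 .
\end{equation}

\paragraph{A sharp cut-off.}
Since $\ell(0)\le C\eta$, there is $R>0$ with $\ell(R)=1$. We have $R\to\infty$ because $\ell\to0$ pointwise. Since $T$ is arbitrary in \eqref{eq:ell}, we also have $R=o(\log(1/\eta))$. The slope $V=-R^{-1}\log\ell(0)$ of the chord of $\log\ell$ over $[0,R]$ therefore tends to infinity. By log-convexity,
\[
\ell(R+t)\le e^{Vt}\quad(-R\le t\le0),\qquad\qquad\ell(R+t)\ge e^{Vt}\quad(t\ge0).
\]
For fixed $y$ we have $|Re_1+y|-R\to y_1$. So $(1+\ell(|Re_1+y|))^{-\tau}$ tends to $1$ if $y_1<0$ and to $0$ if $y_1>0$.

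\paragraph{A simple zero.}
Translate the variable in \eqref{eq:a2} by $Re_1$. This shows that $e^{-Rz}f(\lambda R+z)$ is a positive multiple of
\[
\int_{\RR^d}e^{zy_1-\lambda|y|^2/2}\big(1+\ell(|Re_1+y|)\big)^{-\tau}\dd y .
\]
By dominated convergence, this integral converges, locally uniformly in $z\in\CC$, to a positive multiple of
\[
H(z)=\int_{-\infty}^0e^{zt-\lambda t^2/2}\dd t .
\]
The function $H$ is entire of order at most $2$, and $H(x)\sim1/x$ as $x\to+\infty$. It is therefore not the exponential of a polynomial, so it has a zero by Hadamard's theorem. Integrating the $t$-derivative of the integrand gives $zH(z)-\lambda H'(z)=1$, so this zero is simple. By Hurwitz's theorem, $f$ has a simple zero for small $\varepsilon$ in the sequence. This contradicts \eqref{eq:nosimple}. \qed

\end{document}
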